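# A short proof of the efficiency theorem for selection criteria in spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kou (2003) compared the generalized maximum likelihood (GML), $C_p$ and extended exponential (EE) criteria for cubic smoothing splines under their marginal models, and found efficiency losses of $10/3$, $\infty$ and $1.543$. We give a short, self-contained proof of these results and of the underlying limit theorem. The design points are quantiles of an arbitrary density on an interval, and the effective dimension of the smoother tends to infinity more slowly than the sample size. One integration by parts replaces the explicit eigenvalue formulas and the quoted spectral asymptotics of the original proof. We also prove that the global minimizer of the criterion is consistent. For the $(p_2,q)$-criterion under the $(p_1,q)$-model, Kou's normal limit holds if and only if $2p_2-p_1-1>-q/4$. Outside this range the loss of efficiency is infinite.

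*Key words or phrases:* Smoothing splines – $C_p$ – Generalized maximum likelihood – Extended exponential criterion – Eigenvalue counting – Consistency

## 1. Introduction

Suppose that $y_i=f(x_i)+\varepsilon_i$ is observed at points $x_1<\dots<x_n$, with errors of known variance $\sigma^2$. The cubic smoothing spline minimizes $\sum[y_i-f(x_i)]^2+\lambda\int f''^2$. Its vector of fitted values is $(I+\lambda K)^{-1}\mathbf y$, where

$$\mathbf v'K\mathbf v=\min\Big\{\int f''^2:\ f(x_i)=v_i\text{ for all }i\Big\}.\tag{1.1}$$

The minimum is attained by the natural interpolating spline, which is linear in $\mathbf v$. Let $0=k_1=k_2<k_3\le\dots\le k_n$ be the eigenvalues of $K$, and put

$$a_{\lambda i}=1/(1+\lambda k_i),\qquad b_{\lambda i}=1-a_{\lambda i}.$$

Several criteria are available for choosing $\lambda$, among them $C_p$ (Mallows, 1973), GML (Wahba, 1985) and EE (Kou and Efron, 2002). Each gives the maximum likelihood estimate in a marginal model of its own, so one may ask how it performs in the model of another. Stein (1990) conjectured a loss of $10/3$ for cross-validation in the GML model.

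Kou (2003) treated a family of criteria containing all three. His main result consists of a normal limit (his Theorem 4.1) and the efficiency ratios derived from it (his Corollary 4.2, (4.4)–(4.7) and (5.4)). The proof uses the root equation of Culpin (1986) for equal spacing and an expansion of Speckman (1985) for other designs. It continues with four separate theorems on eigenvalue sums and a coordinatewise Taylor expansion controlled by exponential bounds. Krivobokova (2013) obtains related limit laws for $C_p$ and maximum likelihood with penalized splines. We know of no later proof for Kou's whole family.

Throughout, $G$ is a fixed distribution function on $[0,1]$ with a density $g$, and

$$x_i=x_0+\ell\,G^{-1}\Big(\frac{2i-1}{2n}\Big).\tag{1.2}$$

No regularity of $g$ is required, and $x_0,\ell,\lambda$ may depend on $n$. With $C_g=\int_0^1g^{1/4}\in(0,1]$, we assume that the effective dimension

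$$N=\frac{C_g}{\pi}\Big(\frac{n\ell^3}{\lambda}\Big)^{1/4}\quad\text{satisfies}\quad N\to\infty,\quad N/n\to0.\tag{1.3}$$

These conditions contain both of Kou's settings. Under them, the argument is simplified as follows.

- One inequality for quadratic forms gives the eigenvalue asymptotics for all the designs at once. No spectral theorem for splines or differential operators is quoted.
- One application of dominated convergence, with the bounds used in it, replaces the four theorems on sums.
- One law of large numbers for monotone weights controls both the global minimizer and the Taylor expansion.

The proof also repairs two steps. Kou infers consistency from Fisher consistency, which does not by itself imply it. He also applies Lyapunov's theorem for all parameter values, and for some of them the stated normal limit is false. We prove that limit in every case in which it is true and disprove it in the others. All of his efficiency ratios stand.

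The tools have well-known sources. Adapted partitions and approximation by step weights are the method of Birman and Solomyak (1967, 1980). Comparison of spline eigenvalues with a continuous problem appears in Utreras (1983) and Speckman (1985). The use of monotone shrinkage weights follows the idea of ordered smoothers in Kneip (1994). The local expansion is the classical one of Cramér (1946), and its leading term is Kou's heuristic formula (4.2).

Section 2 treats the eigenvalues, Section 3 recalls the criteria, and Section 4 gives the efficiency theorem. Section 5 specializes to Kou's designs and Section 6 adds some comments. The longer proofs are in the appendix.

## 2. Growth of the eigenvalues and of their sums

Sums run over $3\le i\le n$, and we abbreviate $a_i=a_{\lambda i}$, $b_i=b_{\lambda i}$. The letters $c,C$ denote positive constants that may change from line to line. Inequalities are asserted for large $n$.

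**Proposition 2.1.** *Under (1.2):*

(a) $\lambda k_i\ge c(i/N)^4$ *for* $3\le i\le n$;

(b) $\lambda k_i\sim(i/N)^4$ *whenever $i\to\infty$ and $i/n\to0$;*

(c) *there is $c_*\in(0,1)$ such that $\lambda k_i\le C(i/N)^4$ for $3\le i\le c_*n$.*

*Proof.* See the appendix.

**Theorem 2.2.** *Assume (1.2) and (1.3), and let $r>1/4$. If $s>-1/4$, then*

$$\sum a_i^rb_i^s\sim\frac N4\,B\Big(r-\frac14,\ s+\frac14\Big),$$

*where $B$ is the beta function. The sum has exact order $N\log N$ if $s=-1/4$, and exact order $N^{-4s}$ if $s<-1/4$.*

*Proof.* Parts (a) and (c) of the proposition give

$$a_i^rb_i^s\asymp(i/N)^{4s}\quad(i\le N),\qquad a_i^rb_i^s\le C(i/N)^{-4r}\quad(i>N).\tag{2.1}$$

Summing proves the last two assertions.

Next, $N^{-1}\sum a_i^rb_i^s$ is the integral over $v>0$ of the summand with index $\lceil Nv\rceil$, taken as zero when that index is out of range. By (b), this function tends to $v^{4s}(1+v^4)^{-r-s}$. By (2.1), it is at most $Cv^{\min(4s,0)}$ for $v\le1$ and at most $Cv^{-4r}$ for $v>1$. Dominated convergence yields

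$$\frac1N\sum_{i>\epsilon N}a_i^rb_i^s\longrightarrow\int_\epsilon^\infty\frac{v^{4s}\,dv}{(1+v^4)^{r+s}}\tag{2.2}$$

for every real $s$ and $\epsilon>0$, and also for $\epsilon=0$ when $s>-1/4$. In the latter case, substituting $x=v^4$ gives the beta integral. □

## 3. The criteria and their marginal models

### 3.1. The family of criteria

Let $z_i$ be the coordinates of $\mathbf y/\sigma$ in an orthonormal eigenbasis of $K$. For $p,q\ge1$ put

$$u_i=|z_i|^{2/q},\qquad w_{\mu i}=c_qb_{\mu i}^{1/q},\qquad c_q=\frac{\sqrt\pi}{2^{1/q}\Gamma(1/2+1/q)}.$$

The $(p,q)$-criterion selects a global minimizer $\hat\lambda^{(p,q)}$, over $0\le\mu\le\infty$, of

$$l_\mu=\sum\Big[w_{\mu i}^pu_i-p\int_1^{w_{\mu i}}v^{p-2}\,dv\Big].\tag{3.1}$$

Any measurable choice of minimizer is allowed. The pairs $(1,1)$, $(2,1)$ and $(\frac32,\frac32)$ give GML, $C_p$ and EE.

### 3.2. The marginal models

Fix $C_0>0$. The $(p,q)$-model with parameter $\lambda$ is the exponential family with likelihood proportional to $e^{-C_0l_\lambda}$ (Efron, 2001; Kou, 2003, (3.9) and (3.12)). Equivalently, the variables $W_i=w_{\lambda i}u_i$ are independent and nonnegative, with

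$$\log Ee^{-tW_i}=-\int_0^t(1+x/\nu_i)^{-1/p}\,dx,\qquad\nu_i=C_0w_{\lambda i}^{p-1}.$$

The Gaussian model behind GML has $p=q=1$ and $C_0=1/2$. Differentiating at zero shows that

$$EW_i=1,\qquad\operatorname{var}W_i=1/(p\nu_i),\tag{3.2}$$

and that the $m$th cumulant is a constant times $\nu_i^{1-m}$. In particular, the fourth moments are bounded as long as $b_i$ stays away from zero. Nothing else about the model will be used.

## 4. Relative efficiency under the marginal models

Fix $p_1,p_2,q\ge1$. The data follow the $(p_1,q)$-model, and $\lambda$ is estimated by $\hat\lambda=\hat\lambda^{(p_2,q)}$. Write

$$\beta=\frac{p_2-1}{q},\qquad\gamma=\frac{p_1-1}{q},\qquad\tau=2\beta-\gamma,\qquad\kappa=\frac{c_q^{1-p_1}}{C_0p_1},\qquad\Sigma(s)=\sum a_i^2b_i^s.$$

Kou's variance expression is then

$$v_n(p_1,p_2)=q^2\kappa\lambda^2\,\Sigma(\tau)/\Sigma(\beta)^2.$$

**Theorem 4.1.** *Under (1.2) and (1.3), $\hat\lambda/\lambda\to1$ in probability. Moreover:*

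(a) *If $\tau>-1/4$, then $v_n\asymp\lambda^2/N$ and*

$$(\hat\lambda-\lambda)/\sqrt{v_n}\Longrightarrow\mathcal N(0,1).\tag{4.1}$$

(b) *If $\tau\le-1/4$, then $\sqrt N\,|\hat\lambda/\lambda-1|\to\infty$ in probability, and (4.1) fails.*

*Proof.* See the appendix.

*Remark 1.* The need for a restriction is easy to see for GML in the $C_p$ model. There $\beta=0$ and $\tau=-1$, so Theorem 2.2 gives $v_n\asymp\lambda^2N^2$. Consistency then forces the left side of (4.1) to zero. The unrestricted statement in Kou (2003) therefore cannot hold.

Following Kou, define the loss of efficiency by

$$E(p_1,q;p_2,q)=\lim_{n\to\infty} v_n(p_1,p_2)/v_n(p_1,p_1).$$

Put $I(s)=B(\frac74,s+\frac14)$ for $s>-\frac14$, and $I(s)=\infty$ otherwise.

**Corollary 4.2.** *Under (1.2) and (1.3), $E(p_1,q;p_2,q)=I(\tau)I(\gamma)/I(\beta)^2$. In particular,*

$$E(1,1;2,1)=\max_{1\le p\le2}E(p,1;2,1)=\frac{10}3,\qquad E(2,1;1,1)=\infty,$$

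$$\max_{1\le p\le2}E\big(p,\tfrac32;\tfrac32,\tfrac32\big)=\frac{B(\frac74,\frac14)B(\frac74,\frac{11}{12})}{B(\frac74,\frac7{12})^2}\approx1.543.$$

*Proof.* The variance ratio equals $\Sigma(\tau)\Sigma(\gamma)/\Sigma(\beta)^2$, so the general formula follows from Theorem 2.2.

Write $\tau=\beta+h$ and $\gamma=\beta-h$, where $h=(p_2-p_1)/q$. By Hölder's inequality $I$ is log-convex, so the ratio is an even function of $h$ that is nondecreasing in $|h|$.

For $C_p$ we have $\beta=1$ and $0\le h\le1$. Since $I(s+1)/I(s)=(s+\frac14)/(s+2)$, the maximum is $I(2)I(0)/I(1)^2=\frac5{12}\cdot8=\frac{10}3$. For EE we have $\beta=\frac13$ and $|h|\le\frac13$, so the maximum is $I(0)I(\frac23)/I(\frac13)^2$. For GML in the $C_p$ model, $\tau=-1$. □

*Remark 2.* When $E$ is finite, it is the ratio of the variances of two limiting normal laws. When it is infinite, Theorem 4.1(b) gives it a direct meaning: the estimator misses the rate $N^{-1/2}$, which the maximum likelihood estimator attains by part (a).

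## 5. Equally spaced and general designs

For spacing $\delta$, take $g=1$ and $\ell=n\delta$. Then $\pi N=(n^4\delta^3/\lambda)^{1/4}$, and (1.3) says that $n^4\delta^3/\lambda\to\infty$ and $\lambda/\delta^3\to\infty$. These are exactly the hypotheses of Kou's Theorems 2.3 and 2.5. They hold when $\lambda$ is fixed and $\delta=n^{-\rho}$ with $0<\rho\le1$.

For a design density on a fixed interval, $\pi N=C^*(n/\lambda)^{1/4}$, where $C^*$ is the integral of the fourth root of that density. Now (1.3) says that $n/\lambda\to\infty$ and $n^3\lambda\to\infty$, which is weaker than the hypotheses of Kou's Theorems 5.1 and 5.2. Theorem 2.2 also lowers the requirement $r>5/4$ of the former to $r>1/4$, and replaces the lower bound of the latter by the exact order.

## 6. Discussion

The design enters the statistical argument only through Proposition 2.1 and the single number $N$. This number cancels in the efficiency ratios, which explains why they are the same for all the designs. Kou's explicit finite-sample eigenvalue bounds for equal spacing are not needed, and we have not reproved them. We have also not identified the limit law of $\hat\lambda$ when $\tau\le-1/4$.

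## Appendix: Detailed proofs

### Proof of Proposition 2.1

Rescale the design to $[0,1]$, and let $G_n$ be its empirical distribution. By (1.2), $\sup|G_n-G|\le1/(2n)$. Let $H$ be the Sobolev space of functions on $[0,1]$ with square-integrable second derivative.

For a measure $\mu$, let $d(\mu,t)$ be the largest dimension of a subspace of $H$ whose nonzero elements satisfy

$$\int f''^2<t^4\int f^2\,d\mu .$$

Restricting $H$ to a subspace of codimension $j$ lowers this count by at most $j$. By (1.1) and the minimax principle,

$$d(G_n,t)=\#\{1\le i\le n:\ n\ell^3k_i<t^4\}.\tag{A.1}$$

**Lemma A.1.** *Let $\tilde g\ge0$ satisfy $\int|g-\tilde g|\le\eta$, and let $m\ge1$ be an integer. On a subspace of $H$ of codimension at most $4m-2$,*

$$\Big|\int f^2\,dG_n-\int f^2\tilde g\Big|\le\frac{\eta+m/n}{m^4}\int f''^2.$$

*Proof.* Cut $[0,1]$ at the multiples of $1/m$, and at $m-1$ points that divide $\int|g-\tilde g|$ into equal parts. This produces at most $2m-1$ cells. Require $f=f'=0$ at the left end of each cell.

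Let $\nu=G_n-\tilde g\,dx$. On a cell $(u,v]$, integration by parts gives

$$\int_{(u,v]}f^2\,d\nu=\int_u^v2f(x)f'(x)\,\nu((x,v])\,dx,\qquad|\nu((x,v])|\le\frac1n+\frac\eta m.$$

Put $A=\int_u^vf''^2$. By Cauchy–Schwarz, $|f'|\le(A/m)^{1/2}$ on the cell, and hence $|f(x)|\le(x-u)(A/m)^{1/2}$. Thus $\int_u^v2|ff'|\le A/m^3$. Summing over the cells proves the lemma. □

*Part (a).* Take $\tilde g=0$, $\eta=1$ and $m=\lceil(i-2)/4\rceil$, so that $i/6\le m\le n$. On a subspace of codimension at most $4m-2<i$, the lemma gives $\int f''^2\ge\frac12m^4\int f^2dG_n$. By (A.1), $n\ell^3k_i\ge\frac12(i/6)^4$, which is (a).

*Part (b).* For a fixed step function $\tilde g\ge0$ we have

$$d(\tilde g\,dx,t)=\frac t\pi\int\tilde g^{1/4}+O(1).\tag{A.2}$$

To see this, replace $H$ by the direct sum of the periodic Sobolev spaces of the steps. The count changes by $O(1)$, because the functions with $f=f'=0$ at all step endpoints have fixed finite codimension in both spaces. In the new space, Fourier series diagonalize both integrals. A step of length $h$ and height $g_0$ contributes

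$$\#\{j\in\mathbb Z:(2\pi j/h)^4<t^4g_0\}=thg_0^{1/4}/\pi+O(1),$$

which proves (A.2).

Now let $t\to\infty$ with $t/n\to0$. Fix $0<\epsilon<1/2$, choose a step function $\tilde g\ge0$ with $\int|g-\tilde g|\le\epsilon^5$, and take $m=\lceil\epsilon t\rceil$. Eventually $m/n\le\epsilon^5$, and the bound in the lemma is then at most $2\epsilon t^{-4}\int f''^2$. Therefore

$$d\big(\tilde g\,dx,(1+2\epsilon)^{-1/4}t\big)-4m\ \le\ d(G_n,t)\ \le\ d\big(\tilde g\,dx,(1-2\epsilon)^{-1/4}t\big)+4m.$$

Also $|\int\tilde g^{1/4}-C_g|\le\int|g-\tilde g|^{1/4}\le\epsilon^{5/4}$. Divide by $t$, apply (A.2), and let $\epsilon\downarrow0$ to obtain $d(G_n,t)\sim C_gt/\pi$. Taking $t=(1\pm\epsilon)\pi i/C_g$ in (A.1) shows that $n\ell^3k_i\sim(\pi i/C_g)^4$, which is (b).

*Part (c).* By (b), there are $i_0$ and $c_*$ such that $\lambda k_i\le2(i/N)^4$ for $i_0\le i\le c_*n$. For $i<i_0$, use $k_i\le k_{i_0}$. □

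### Proof of Theorem 4.1

Write $p=p_2$ and $\xi_i=b_i^\beta(W_i-1)$. These variables are independent and centered. By (3.2),

$$E|\xi_i|\le2,\qquad\operatorname{var}\xi_i=\kappa b_i^\tau.$$

By Proposition 2.1(a), their fourth moments are uniformly bounded over $i>\epsilon N$, for each fixed $\epsilon>0$.

**Lemma A.2.** *There is a random variable $\Delta_n=o_P(1)$ such that, simultaneously for all $h_3\ge\dots\ge h_n\ge0$,*

$$\Big|\sum h_i\xi_i\Big|\le\Delta_n\Big(Nh_3+\sum h_i\Big).$$

*Proof.* Summation by parts gives the inequality with

$$\Delta_n=\max_{3\le j\le n}\frac{|\xi_3+\dots+\xi_j|}{N+j-2}.$$

The terms with $i\le\epsilon N$ contribute at most $2\epsilon$ to $E\Delta_n$. For the others, use the inequality of Hájek and Rényi (1955): for independent centered $X_j$ and positive nondecreasing $e_j$,

$$P\Big(\max_j|X_1+\dots+X_j|/e_j\ge x\Big)\le x^{-2}\sum_j\operatorname{var}(X_j)/e_j^2 .$$

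Here the right side is $O(1/N)$ for fixed $\epsilon$ and $x$. Since $\epsilon$ is arbitrary, $\Delta_n=o_P(1)$. □

Let $a_i(\theta)$ and $b_i(\theta)$ be the weights at $\mu=\lambda e^\theta$, and put $R_i=(b_i(\theta)/b_i)^{1/q}$. Then

$$R_i^q-1=(e^\theta-1)a_i(\theta).\tag{A.3}$$

The estimate $\hat\theta=\log(\hat\lambda/\lambda)$ minimizes $L(\theta)=qp^{-1}c_q^{1-p}(l_{\lambda e^\theta}-l_\lambda)$. From (3.1),

$$L'(\theta)=\sum a_i(\theta)b_i(\theta)^\beta(R_iW_i-1),\tag{A.4}$$

and $L=M+Z$, where

$$M(\theta)=q\sum b_i^\beta\int_1^{R_i}v^{p-2}(v-1)\,dv,\qquad Z(\theta)=\frac qp\sum(R_i^p-1)\xi_i.$$

Each term of $M$ is nonnegative and increases as $\theta$ moves away from zero.

*Step 1: Consistency.* Put $J=J(\theta)=\min(n,Ne^{-\theta/4})$. Proposition 2.1(a) and comparison with an integral give, for all real $\theta$,

$$\sum a_i(\theta)\le CJ.\tag{A.5}$$

Fix $0<\epsilon\le1\le T$, and consider $\theta\le T$ with $|\theta|\ge\epsilon$. On this set $J\ge Ne^{-T/4}$.

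By (A.3), the numbers $R_i^p-1$ have a common sign, and their absolute values are nonincreasing in $i$ and at most $C_Ta_i(\theta)$. Lemma A.2 and (A.5) give $|Z(\theta)|\le C_T\Delta_nJ$.

For $c_*J/2\le i\le c_*J$, parts (a) and (c) of Proposition 2.1 keep $b_i$ and $a_i(\theta)$ away from zero. By (A.3), $R_i$ then stays away from one. Each of these indices contributes at least a positive constant to $M$, so $M(\theta)\ge c_{\epsilon,T}J$. Hence, with probability tending to one,

$$L(\theta)\ge\tfrac12M(\theta)>0\qquad\text{for all }\theta\le T\text{ with }|\theta|\ge\epsilon,\tag{A.6}$$

and the lower bound is uniform in $\theta$.

For $\theta\ge T$, the nonnegativity of $W_i$, (A.4) and (A.5) give $L'(\theta)\ge-CNe^{-\theta/4}$. Also $M(T)\ge M(1)\ge c_1N$. Neither $C$ nor $c_1$ depends on $T$. On the event (A.6), therefore,

$$L(\theta)\ge\big(\tfrac12c_1-4Ce^{-T/4}\big)N\qquad(\theta\ge T).$$

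Choose $T$ so that the right side is positive. Since $L(0)=0$, every global minimizer lies in $(-\epsilon,\epsilon)$ with probability tending to one. Thus $\hat\theta=o_P(1)$.

*Step 2: Linearization.* The logarithmic derivatives of $a_i(\theta)$, $b_i(\theta)$ and $R_i$ are $-b_i(\theta)$, $a_i(\theta)$ and $a_i(\theta)/q$. Differentiating (A.4) gives

$$L''(0)=\frac{\Sigma(\beta)}q+\Big(1+\frac pq\Big)\sum a_i^2\xi_i-\sum a_i\xi_i=\frac{\Sigma(\beta)}q+o_P(N),$$

by Lemma A.2. The logarithmic derivatives are bounded and have bounded derivatives. For $|\theta|\le1$ we also have $a_i(\theta)\le ea_i$ and $R_i\le e$. Consequently

$$\sup_{|\theta|\le1}|L'''(\theta)|\le C\sum a_i(1+W_i)=O_P(N).$$

Theorem 2.2 gives $\Sigma(\beta)\asymp N$. Apply the mean value theorem to the equation $L'(\hat\theta)=0$, which holds with probability tending to one. Together with Step 1, this yields

$$\frac{\hat\lambda}\lambda-1=-\big(q+o_P(1)\big)\frac S{\Sigma(\beta)},\qquad S=L'(0)=\sum a_i\xi_i.\tag{A.7}$$

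Since $V=\operatorname{var}S=\kappa\Sigma(\tau)$, statement (4.1) is equivalent to $S/\sqrt V\Rightarrow\mathcal N(0,1)$.

*Step 3: The law of $S$.* Let $S_\epsilon=\sum_{i>\epsilon N}a_i\xi_i$ for fixed $\epsilon>0$. The fourth moments of its terms sum to $O(\sum a_i)=O(N)$. Lyapunov's theorem and (2.2) give

$$S_\epsilon/\sqrt N\Longrightarrow\mathcal N(0,\omega_\epsilon),\qquad\omega_\epsilon=\kappa\int_\epsilon^\infty\frac{v^{4\tau}\,dv}{(1+v^4)^{2+\tau}}.$$

If $\tau>-1/4$, then $V/N\to\omega_0<\infty$ and $\operatorname{var}(S-S_\epsilon)/N\to\omega_0-\omega_\epsilon$. Letting $\epsilon\downarrow0$ proves (a).

If $\tau\le-1/4$, then $\omega_\epsilon\to\infty$ as $\epsilon\downarrow0$. Condition on $S-S_\epsilon$, which is independent of $S_\epsilon$. Distribution functions converge uniformly to a normal limit, so for every $x>0$,

$$\limsup_nP\big(|S|\le x\sqrt N\big)\le2x/\sqrt{2\pi\omega_\epsilon}.$$

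Letting $\epsilon\downarrow0$ and using (A.7) proves the first assertion of (b).

For the second, consider the terms of $S$ with $i\le\sqrt N$. By (2.1) and Theorem 2.2, their total variance is at least $cV$. Yet their sum has mean absolute value at most $2\sqrt N=o(\sqrt V)$. Thus $S/\sqrt V$ differs by $o_P(1)$ from a variable whose second moment is at most $1-c$. By Fatou's lemma, it cannot converge to $\mathcal N(0,1)$. □
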